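\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\Gs}{\Gamma^\star}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\Ghat}{\widehat{\Gamma}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{N}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Fsp}{\mathcal{F}_{\mathrm{sp}}}
\newcommand{\Fcol}{\mathcal{F}_{\mathrm{col}}}
\newcommand{\Risk}{\mathfrak{M}_\Theta}

\title{Noisy matrix decomposition:\\ Optimal rates for the low-rank component}
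\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an approximately low-rank matrix $\Ts$ from noisy linear observations of $\Ts+\Gs$, where the structure of $\Gs$ is described by a decomposable regularizer. A theorem of Agarwal, Negahban and Wainwright bounds the sum of the two estimation errors, and so charges $\Ts$ the full cost of estimating $\Gs$. We show that much of this charge can be removed. For the same convex program and under the same hypotheses, it is multiplied by an explicit factor $\rho\le1$, which is small when the signal is weak in each entry or column. This factor is sharp in general, and it improves to $\rho^2$ for columnwise models. Under Gaussian noise, for every decomposable regularizer and every operator satisfying restricted strong convexity, we give an exponential-time estimator that pays for locating the non-zero blocks of $\Gs$ but not for estimating them. Finally, for the identity operator we determine the minimax risk for $\Ts$ up to universal constants, at all parameter values, in the elementwise and columnwise sparse models. In the elementwise model, with amplitude $a$, noise level $\sigma$ and $s$ corruptions, the known term $\sigma^2s\log(ed_1d_2/s)$ is replaced by $a\sigma s$ divided by the square root of a logarithm. Both minimax rates are attained by convex programs.
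\end{abstract}

\section{Introduction}

This paper concerns the following question in matrix decomposition. A matrix $\Ts\in\mathbb{R}^{d_1\times d_2}$ of approximately low rank is added to a matrix $\Gs$ with a different structure, such as a few non-zero entries or columns. We observe
\begin{equation}\label{eq:model}
Y=\X(\Ts+\Gs)+W,
\end{equation}
where $\X$ is a known linear operator and $W$ is noise. How much does the presence of $\Gs$ cost when estimating $\Ts$? The question arises in robust principal components analysis, in factor analysis, and in multi-task regression with some anomalous tasks. In these problems $\Gs$ is often a nuisance, and one would rather not pay for estimating it.

Early work on this model assumed that the singular vectors of $\Ts$ are incoherent~\cite{CSPW,CLMW,XCS,HKZ}. Agarwal, Negahban and Wainwright~\cite{ANW} replaced incoherence by a ``spikiness'' bound $a$ on the size of the entries or columns of $\Ts$. Their main theorem covers every decomposable regularizer and every operator satisfying restricted strong convexity. For the identity operator, rank $r$ and $s$ corrupted entries or columns, it reads
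\begin{equation}\label{eq:intro}
\fro{\That-\Ts}^2+\fro{\Ghat-\Gs}^2\lesssim r\op{W}^2+a^2s+w^2s,
\end{equation}
where $w$ is the size of the largest entry or column of $W$. They also proved that this rate is minimax optimal for the sum of the two errors. Later bounds under spikiness conditions, for sampling operators~\cite{KLT} and for trace regression~\cite{Tho}, keep a term of the type $w^2s$.

That term is the cost of estimating $\Gs$. It exceeds $a^2s$ whenever a single entry or column carries less signal than noise. This is the situation in which low-rank structure is most useful, since the signal becomes visible only after pooling.

Our main contribution is to reduce or remove this term in the error for $\Ts$, at the level of generality of~\cite{ANW}. Theorem~\ref{thm:main} keeps their estimator and their hypotheses and strengthens the conclusion. In the setting of~\eqref{eq:intro}, it replaces $w^2s$ by $aws$, and for columns it deletes the term. The gain depends on how much the operator mixes different parts of the matrix. Theorem~\ref{thm:minmax} removes this dependence under Gaussian noise, with an estimator that is not computationally efficient. For any regularizer, the noise cost of $\Gs$ is then only the cost of locating its non-zero blocks, whatever their dimension.

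We also identify the optimal rates. Theorem~\ref{thm:minimax} gives the minimax risk for $\Ts$ over the two matrix families studied in~\cite{ANW}, with no restriction on the parameters. The elementwise rate has an unusual form, and we attain it by a convex program applied to the sines of the observations.

Section~\ref{sec:setup} describes the estimator and its known guarantee. Section~\ref{sec:main} states our results and compares them with earlier work. Section~\ref{sec:proofs} contains the proofs, with four lemmas proved in the appendices, and Section~\ref{sec:disc} lists what remains open.

\paragraph{Notation:}
We set $d=d_1+d_2$. The Frobenius, nuclear and operator norms are $\fro{\cdot}$, $\nuc{\cdot}$ and $\op{\cdot}$, and $\ip{\cdot}{\cdot}$ is the trace inner product. A matrix $U$ has singular values $\sigma_1(U)\ge\sigma_2(U)\ge\cdots$ (extended by zeros) and columns $U_k$. We write $\|U\|_{2,1}=\sum_k\|U_k\|_2$ and $\|U\|_{2,\infty}=\max_k\|U_k\|_2$, while $\|U\|_1$ and $\|U\|_\infty$ are elementwise norms. The orthogonal projection of $U$ on a subspace $\M$ is $U_\M$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

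\section{Convex relaxation and the joint error bound}\label{sec:setup}

\subsection{The estimator and its known guarantee}

Let $\R$ be a norm on $\mathbb{R}^{d_1\times d_2}$ with dual norm $\R^*$. For $\lambda,\mu,a>0$, the estimator of~\cite{ANW} is
\begin{equation}\label{eq:prog}
(\That,\Ghat)\in\arg\min_{\R^*(\Theta)\le a,\ \Gamma}\Big\{\tfrac12\fro{Y-\X(\Theta+\Gamma)}^2+\lambda\nuc{\Theta}+\mu\R(\Gamma)\Big\}.
\end{equation}
(Our $a$ is their $\alpha/\kappa_d$.) A subspace $\M$ is \emph{decomposable} if $\R(U)=\R(U_\M)+\R(U_{\M^\perp})$ for all $U$. We let $\Psi(\M)$ be the smallest constant such that $\R(U)\le\Psi(\M)\fro{U}$ on $\M$.

Define $\Phi(B)=\inf_{\Theta+\Gamma=B}\{\nuc{\Theta}+\frac\mu\lambda\R(\Gamma)\}$. The operator satisfies \emph{restricted strong convexity} (RSC) with $\gamma>0$ and $\tau\ge0$ if
\begin{equation}\label{eq:rsc}
\fro{\X(B)}^2\ge\gamma\fro{B}^2-2\tau\Phi^2(B)\qquad\text{for all }B.
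\end{equation}
Fix an integer $r\ge1$ and a decomposable subspace $\M$. The remaining hypotheses of~\cite{ANW} are
\begin{gather}
512\,\tau r\le\gamma,\qquad 256\,\tau\mu^2\Psi^2(\M)\le\gamma\lambda^2,\label{eq:tol}\\
\R^*(\Ts)\le a,\qquad\lambda\ge4\op{\X^*(W)},\qquad\mu\ge4\R^*(\X^*(W))+4\gamma a.\label{eq:reg}
\end{gather}
Put $\varepsilon_r=\sum_{j>r}\sigma_j(\Ts)$ and $\varepsilon=\varepsilon_r+\frac\mu\lambda\R(\Gs_{\M^\perp})$, and define
\[
\K_\Theta=\frac{\lambda^2r}{\gamma^2}+\frac{\lambda\varepsilon_r}{\gamma},\qquad
\K_\Gamma=\frac{\mu^2\Psi^2(\M)}{\gamma^2}+\frac{\mu\R(\Gs_{\M^\perp})}{\gamma},\qquad
\K_\tau=\frac{\tau\varepsilon^2}{\gamma}.
\]
Theorem 1 of~\cite{ANW} states that under these conditions
\begin{equation}\label{eq:old}
\fro{\That-\Ts}^2+\fro{\Ghat-\Gs}^2\lesssim\K_\Theta+\K_\Gamma+\K_\tau.
\end{equation}

\subsection{The leakage factor and some examples}

The share of $\K_\Gamma$ that reaches the low-rank estimate is governed by the \emph{leakage factor}
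\[
\rho=\min\Big\{1,\frac{\beta a}{\mu}\Big\},\qquad\text{where}\quad
\beta=\sup_{U\ne0}\frac{\R^*(\X^*\X(U))}{\R^*(U)}.
\]

\begin{example}[Direct observations]
If $\X$ is the identity, then $\beta=\gamma=1$ and $\tau=0$. For every regularizer, conditions~\eqref{eq:reg} give $\rho=a/\mu\le a/(4a+4\R^*(W))$. Thus $\rho$ is at most a signal-to-noise ratio measured in the dual norm.\hfill$\clubsuit$
\end{example}

\begin{example}[Multi-task regression]
We call $\X$ \emph{columnwise} if there are matrices $H_k$ such that $(\X^*\X(U))_k=H_kU_k$ for all $U$ and $k$. Multi-task regression, in which task $k$ has design $X_k$, is of this form with $H_k=X_k^TX_k$. For $\R=\|\cdot\|_{2,1}$ we then have $\beta=\max_k\op{H_k}$.\hfill$\clubsuit$
\end{example}

\section{Main results and their consequences}\label{sec:main}

We first state two results for general operators and regularizers. We then specialize to columnwise and elementwise sparsity, and finish with lower bounds.

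\subsection{Results for general regularizers and noise}

\begin{theorem}\label{thm:main}
Under conditions~\eqref{eq:rsc}--\eqref{eq:reg}, every solution of the program~\eqref{eq:prog} satisfies~\eqref{eq:old} and also the following bounds.
\begin{enumerate}
\item[(a)] For every operator and regularizer,
\[
\fro{\That-\Ts}^2\lesssim\K_\Theta+\rho\,\K_\Gamma+\K_\tau.
\]
\item[(b)] Suppose that $\R=\|\cdot\|_{2,1}$, that $\M$ consists of the matrices supported on a set $S$ of $s$ columns, and that $\X$ is columnwise with $\tau=0$. Then
\[
\fro{\That-\Ts}^2\lesssim\K_\Theta+\rho^2\,\frac{\mu^2s}{\gamma^2}+\rho\,\frac\mu\gamma\sum_{k\notin S}\|\Gs_k\|_2.
\]
\end{enumerate}
\end{theorem}

\paragraph{Deterministic guarantee:}
The theorem involves no randomness, so $\Gs$ may depend on the noise. It holds simultaneously for all $r$ and $\M$ satisfying~\eqref{eq:tol}.

\paragraph{Interpretation of the terms:}
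For the identity operator, part (a) replaces $\mu^2\Psi^2(\M)+\mu\R(\Gs_{\M^\perp})$ by $a\mu\Psi^2(\M)+a\R(\Gs_{\M^\perp})$. In part (b) we have $\rho\mu\le\beta a$, so the cost of a corrupted column does not depend on the noise at all.

\medskip
Without a condition on the operator, no estimator can improve on the factor $\rho$.

\begin{example}[Unimprovability of the leakage factor]
Let $d_1=d_2=n$ and $\R=\|\cdot\|_{2,1}$. Take an even $s$ with $2\le s\le n/4$, and $\zeta\in[\sqrt{s/n},1/2]$. The matrices $A=s^{-1/2}\sum_{k\le s}(-1)^ke_ke_k^T$ and $B=\mathbf{1}\mathbf{1}^T/n$ are orthonormal. Let $\X$ be the positive square root of
\[
U\mapsto U-\zeta\ip{U}{B}A-\zeta\ip{U}{A}B.
\]
Then RSC holds with $\gamma=1/2$ and $\tau=0$, and $\beta\le1+\zeta\sqrt{n/s}+\zeta\sqrt{s/n}\le3\zeta\sqrt{n/s}$.

Consider the noiseless data $Y$ generated by $\Ts=\zeta\sqrt s\,B$ and $\Gs=\sqrt s\,A$. The same data arise from $\Ts=\Gs=0$ and $W=Y$, in which case $\X^*(W)=(1-\zeta^2)\sqrt s\,A$. Both explanations satisfy~\eqref{eq:reg} with $a=\zeta\sqrt{s/n}$, $\lambda=4$ and $\mu=5$. Here $\rho\le3\zeta^2/5$, $\K_\Theta=64$ and $\K_\Gamma=100s$. Under one of the two explanations, any estimator has squared error at least $\zeta^2s/4\ge\rho\K_\Gamma/240$.\hfill$\clubsuit$
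\end{example}

\subsection{An alternative method for Gaussian noise}

The noise in the last example is tailored to the operator. For Gaussian noise, we can dispense with $\beta$. The method relies on the fact that every regularizer has a canonical system of blocks.

\begin{lemma}\label{lem:blocks}
The space $\mathbb{R}^{d_1\times d_2}$ is an orthogonal sum of non-zero subspaces $V_1,\dots,V_m$, called blocks, such that the decomposable subspaces are exactly the sums $\M_C=\bigoplus_{g\in C}V_g$ with $C\subseteq\{1,\dots,m\}$. Writing $U_C=U_{\M_C}$ and $\Psi(C)=\Psi(\M_C)$, we have
\[
\R^*(U_C)\le\R^*(U),\qquad\fro{U_C}\le\Psi(C)\R^*(U_C),\qquad\Psi^2(C\cup C')\le\Psi^2(C)+\Psi^2(C').
\]
\end{lemma}

For the $\ell_1$-norm the blocks are the entries, and for a group norm they are the groups.

Let $P_C$ be the projection on the orthogonal complement of $\X(\M_C)$. It erases from the data the effect of any matrix supported on the blocks in $C$. A \emph{candidate} is a triple $x=(\Theta,\Gamma,C)$ with $\R^*(\Theta_{C^c})\le a$ and $256\tau\mu^2\Psi^2(C)\le\gamma\lambda^2$. Let $\sigma$ be the noise level, set $h(k)=k\log(em/k)$ with $h(0)=0$, and define
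\begin{align*}
q(x)&=\gamma\fro{\Theta_C}^2+\gamma a^2\Psi^2(C)+16\sigma^2h(|C|),\\
\mathcal{L}_A(x)&=\tfrac12\fro{P_A(Y-\X(\Theta+\Gamma))}^2+\lambda\nuc\Theta+\mu\R(\Gamma)+q(x).
\end{align*}
We compare two candidates after erasing the blocks that either of them suspects:
\begin{equation}\label{eq:minmax}
T(x,x')=\mathcal{L}_{C\cup C'}(x)-\mathcal{L}_{C\cup C'}(x'),\qquad
(\widetilde\Theta,\widetilde\Gamma,\widetilde C)\in\arg\min_x\sup_{x'}T(x,x').
\end{equation}
A minimizer exists, because the supremum is lower semicontinuous and coercive in $x$ (take $x'=(0,0,\emptyset)$).

\begin{theorem}\label{thm:minmax}
Let $W$ have i.i.d.\ $N(0,\sigma^2)$ entries, and let $\M$ be a sum of $s$ blocks. Suppose that~\eqref{eq:rsc} and~\eqref{eq:tol} hold, and that
\[
\R^*(\Ts_{\M^\perp})\le a,\qquad\lambda\ge16\,\E\op{\X^*(W)},\qquad\mu\ge16\,\E\R^*(\X^*(W))+4\gamma a.
\]
Then for every $t>0$, with probability at least $1-2e^{-t}$,
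\[
\fro{\widetilde\Theta-\Ts}^2\lesssim\widetilde\K\Big(1+\frac{\tau\gamma}{\lambda^2}\widetilde\K\Big),
\]
where
\[
\widetilde\K=\K_\Theta+a^2\Psi^2(\M)+\fro{\Ts_\M}^2+\frac{\sigma^2}{\gamma}\Big(s\log\frac{em}{s}+t\Big)+\frac\mu\gamma\R(\Gs_{\M^\perp}).
\]
\end{theorem}

\paragraph{Remarks:}
The term $\mu^2\Psi^2(\M)/\gamma^2$ of~\eqref{eq:old} is absent. For the identity operator and a group norm with groups of size $b$, that term is at least of order $\sigma^2sb$, whereas $\sigma^2s\log(em/s)$ does not involve $b$. By~\eqref{eq:tol}, the factor $1+\tau\gamma\widetilde\K/\lambda^2$ is bounded whenever $\widetilde\K\lesssim(\lambda^2r+\mu^2\Psi^2(\M))/\gamma^2$.

The spikiness condition is required only outside $\M$, so a few large blocks of $\Ts$ can be placed in $\M$. If it holds everywhere, then $\fro{\Ts_\M}^2\le a^2\Psi^2(\M)$. The estimator uses neither $r$ nor $s$, but it searches over subsets of blocks, and we know no polynomial-time implementation.

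\begin{corollary}\label{cor:few}
In Theorem~\ref{thm:minmax}, suppose that $\operatorname{rank}(\Ts)\le r$, $\R^*(\Ts)\le a$ and $\Gs\in\M$. Suppose also that $\fro{\X(U)}^2\le\bar\gamma\fro U^2$ for all $U$ of rank one, and take $\lambda=80\sigma\sqrt{\bar\gamma d}$. If $s\log(em/s)\le rd$, then with probability at least $1-2e^{-d}$,
\[
\fro{\widetilde\Theta-\Ts}^2\lesssim\frac{\bar\gamma}{\gamma^2}\,\sigma^2rd+a^2\Psi^2(\M).
\]
\end{corollary}

The condition on $s$ is automatic if there are at most $rd$ blocks, of any shape. For all such regularizers, the only cost of $\Gs$ is the non-identifiability term $a^2\Psi^2(\M)$.

\subsection{Results for $\|\cdot\|_{2,1}$ regularization}

The bound in Theorem~\ref{thm:main}(b) does not deteriorate as $\mu\to\infty$. For the identity operator we may therefore drop $\Gamma$ from the program and use
\begin{equation}\label{eq:prox}
\That(Y)=\arg\min_{\|\Theta\|_{2,\infty}\le a}\Big\{\tfrac12\fro{Y-\Theta}^2+\lambda\nuc\Theta\Big\}.
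\end{equation}
This estimator has a guarantee that requires no hypothesis on $\Ts$, $\Gs$ or $W$.

\begin{corollary}\label{cor:col}
(a) For every decomposition $Y=\Ts+\Gs+W$, every $r\ge1$ and every set $S$ of $s$ columns,
\begin{multline*}
\fro{\That(Y)-\Ts}^2\lesssim\lambda^2r+a^2s+\sum_{j>r}\sigma_j^2(\Ts)+\sum_{k\notin S}\|\Gs_k\|_2^2\\
+\sum_k\big(\|\Ts_k\|_2-a\big)_+^2+\sum_j\big(\sigma_j(W)-\lambda/4\big)_+^2.
\end{multline*}
(b) In model~\eqref{eq:model}, let $\X$ be any operator satisfying RSC with $\tau=0$, and let $W$ have i.i.d.\ $N(0,\sigma^2)$ entries. Suppose that $\operatorname{rank}(\Ts)\le r$, $\|\Ts\|_{2,\infty}\le a$, and $\Gs$ has at most $s$ non-zero columns. With $\lambda=20\sigma\sqrt{d/\gamma}$ and $Y'=(\X^*\X)^{-1}\X^*(Y)$,
\[
\E\fro{\That(Y')-\Ts}^2\lesssim\sigma^2rd/\gamma+a^2s.
\]
\end{corollary}

\subsection{Results for elementwise sparsity}

For the $\ell_1$-norm, the identity operator and Gaussian noise, Theorem~\ref{thm:main}(a) charges $a^2+a\sigma\sqrt{\log d}$ per corrupted entry. The logarithm can be moved to the denominator. For a frequency $0<\omega\le1/a$, set
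\[
\widetilde Y_{jk}=e^{\omega^2\sigma^2/2}\,\frac{\sin(\omega Y_{jk})}{\omega},
\]
and solve
\begin{equation}\label{eq:sine}
\That_\omega=\arg\min_{\|\Theta\|_\infty\le a}\Big\{-\sum_{j,k}\frac{\cos(\omega\Theta_{jk})}{\omega^2}-\ip{\widetilde Y}{\Theta}+\lambda\nuc\Theta\Big\}.
\end{equation}
The program is convex because $\omega a\le1$. The sine limits the bias caused by any corruption to $2/\omega$, at the price of amplifying the noise.

\begin{proposition}\label{prop:sine}
Let $\X$ be the identity, let $W$ have i.i.d.\ $N(0,\sigma^2)$ entries, and let $(\Ts,\Gs)$ be a fixed pair with $\|\Ts\|_\infty\le a$. With $\lambda=5\sigma e^{\omega^2\sigma^2/2}\sqrt d$, for every $r\ge1$,
\[
\E\fro{\That_\omega-\Ts}^2\lesssim\lambda^2r+\lambda\varepsilon_r+a\sum_{j,k}\min\big\{|\Gs_{jk}|,1/\omega\big\}.
\]
\end{proposition}

For rank $r$ and $s$ corrupted entries, the choice $\omega=1/(a+\sigma)$ gives the rate $\sigma^2rd+a^2s+a\sigma s$ without knowledge of $r$ or $s$. A choice that depends on $s/r$ gives the optimal rate, stated next.

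\subsection{Lower bounds}

We consider the two families of~\cite{ANW}. In both, $\operatorname{rank}(\Ts)\le r$. In $\Fsp(r,s,a)$, we have $\|\Ts\|_\infty\le a$ and $\Gs$ has at most $s\le d_1d_2$ non-zero entries. In $\Fcol(r,s,a)$, we have $\|\Ts\|_{2,\infty}\le a$ and $\Gs$ has at most $s\le d_2$ non-zero columns. For the identity operator and i.i.d.\ $N(0,\sigma^2)$ noise, define
\[
\Risk(\mathcal F)=\inf_{\check\Theta}\sup_{(\Ts,\Gs)\in\mathcal F}\E\fro{\check\Theta-\Ts}^2,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:minimax}
For all $1\le r\le\min\{d_1,d_2\}$, all admissible $s\ge0$ and all $a,\sigma>0$,
\begin{align}
\Risk(\Fsp(r,s,a))&\asymp\min\Bigg\{a^2d_1d_2,\ \ \sigma^2rd+a^2s+\frac{a\sigma s}{\sqrt{\log\big(e+\frac{as}{\sigma rd}\big)}}\Bigg\},\label{eq:sp}\\
\Risk(\Fcol(r,s,a))&\asymp\min\big\{a^2d_2,\ \ \sigma^2rd+a^2s\big\}.\label{eq:col}
\end{align}
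The rates are attained by the convex programs~\eqref{eq:sine} and~\eqref{eq:prox}, respectively.
\end{theorem}

This is consistent with the lower bounds of~\cite{ANW}, which include the error for $\Gs$. To see the size of the gain, use their scaling: $\sigma=\nu/\sqrt{d_1d_2}$ and $a=\alpha/\sqrt m$, where $m$ is the number of entries or columns. Take $d_1=d_2=n$, $r=\alpha=1$, $\nu^2=\sqrt n$, and a corrupted fraction $s/m=1/\sqrt n$. The bound~\eqref{eq:old} is then at least of constant order, no better than the error of the zero estimator. The true risk for $\Ts$ is of order $n^{-1/4}/\sqrt{\log n}$ for entries and $n^{-1/2}$ for columns. On the other hand, once $a$ exceeds the dual norm of the noise, Theorem~\ref{thm:minimax} shows that~\eqref{eq:old} already has the right order for $\Ts$.

\subsection{Comparison to other work}

\paragraph{Results under incoherence:}
Chen, Fan, Ma and Yan~\cite{CFMY} bound the low-rank error with no term proportional to $s$. They assume that $\Ts$ is incoherent with a large smallest non-zero singular value, and that the corruptions have random positions and signs. Chai and Fan~\cite{CF} use incoherence to remove the term $a^2s$, while keeping $s\|\X^*(W)\|_\infty^2$. We make none of these assumptions, and Theorem~\ref{thm:minimax} gives the exact cost of doing without them.

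\paragraph{Dimension-free robustness:}
Contamination costs that do not grow with the dimension are a central theme of robust mean estimation~\cite{DKK,LRV}. The closest result for matrices is due to Steinhardt, Charikar and Valiant~\cite{SCV}. They give an algorithm for low-rank approximation in operator norm with outlying columns, provided that no direction of the clean data is concentrated on few columns. In the other direction, Tian, Li and Avella Medina~\cite{TLA} show that several families of regularized estimators have dimension-dependent errors in a contaminated multi-task location model. To our knowledge, it was not known that the program~\eqref{eq:prog} itself has a dimension-free cost per corrupted column.

\paragraph{Sources of the methods:}
Comparing two explanations on the data that both consider clean is the idea behind resilience~\cite{SCV}, and the antisymmetric form of~\eqref{eq:minmax} follows~\cite{BBS,LL}. The use of characteristic functions against mean shifts comes from the estimation of a null distribution~\cite{CJ,KG}. For a scalar location, Kotekal and Gao~\cite{KG} found the sharp logarithmic gain (and report independent work of Carpentier and Verzelen). The last term of~\eqref{eq:sp} is a matrix counterpart of that gain. Our lower bound uses the moment-matching method of~\cite{LNS,CL}.

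\section{Proofs}\label{sec:proofs}

We begin with some standard facts. For all matrices $\Delta$ and $\Lambda$,
\begin{align}
\nuc{\Ts}-\nuc{\Ts+\Delta}&\le2\sqrt{2r}\fro\Delta+2\varepsilon_r-\nuc\Delta,\label{eq:d1}\\
\R(\Gs)-\R(\Gs+\Lambda)&\le2\Psi(\M)\fro\Lambda+2\R(\Gs_{\M^\perp})-\R(\Lambda).\label{eq:d2}
\end{align}
The second follows from decomposability and the triangle inequality. For the first, as in~\cite{RFP}, let $\Delta''$ be the part of $\Delta$ whose row and column spaces are orthogonal to those of a best rank-$r$ approximation of $\Ts$. Then $\Delta'=\Delta-\Delta''$ is an orthogonal projection of $\Delta$ with rank at most $2r$, and $\nuc{\Ts+\Delta}\ge\nuc\Ts-2\varepsilon_r+\nuc{\Delta''}-\nuc{\Delta'}$.

We also use Gaussian concentration~\cite[Theorem 5.5]{BLM}: a centered $\ell_0$-Lipschitz function $\xi$ of a standard Gaussian vector satisfies $\E e^{u\xi}\le e^{u^2\ell_0^2/2}$ for all $u$. Suppose that a centered random $d_1\times d_2$ matrix $N$ is an $\ell_0$-Lipschitz function of such a vector, in Frobenius norm. Then
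\begin{equation}\label{eq:gauss}
\E\op N\le5\ell_0\sqrt d,\qquad\E\big(\op N-5\ell_0\sqrt d\big)_+^2\le\ell_0^2.
\end{equation}
Indeed, $\op N$ is at most twice the maximum of $x^TNy$ over $1/4$-nets of the two spheres, which contain at most $9^d$ pairs. This gives $\E\op N\le2\ell_0\sqrt{2d\log9}$, and uses only that each $x^TNy$ is $\ell_0$-Lipschitz. The second bound follows because $\op N$ has variance at most $\ell_0^2$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Write $\Delta=\That-\Ts$, $\Lambda=\Ghat-\Gs$, $H=\X^*\X$ and $\Xi=\X^*(W)$. Let $\K=\K_\Theta+\K_\Gamma+\K_\tau$, and set
\[
\delta^2=\fro\Delta^2+\fro\Lambda^2,\quad Q=\nuc\Delta+\tfrac\mu\lambda\R(\Lambda),\quad Z=\sqrt{2r}\fro\Delta+\tfrac\mu\lambda\Psi(\M)\fro\Lambda+\varepsilon.
\]
We first retrace the argument of~\cite{ANW}, because we need a bound on $Q$. The gradient of the loss at the solution, in either variable, is $H(\Delta+\Lambda)-\Xi$. First-order optimality, combined with~\eqref{eq:reg}, \eqref{eq:d1} and~\eqref{eq:d2}, gives
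\[
\fro{\X(\Delta+\Lambda)}^2+\tfrac34\lambda Q\le2\lambda Z.
\]
Since $\R^*(\Delta)\le2a$, we have $2\gamma|\ip\Delta\Lambda|\le4\gamma a\R(\Lambda)\le\lambda Q$. Hence RSC yields
\[
\gamma\delta^2\le\fro{\X(\Delta+\Lambda)}^2+\lambda Q+2\tau Q^2\le\tfrac83\lambda Z+\tfrac{128}9\tau Z^2.
\]
By Cauchy--Schwarz and~\eqref{eq:tol}, $\lambda Z\le\gamma\sqrt{2\K}\,\delta+\gamma\K$ and $\tau Z^2\le\gamma\delta^2/64+2\gamma\K$. It follows that $\delta^2\lesssim\K$, which is~\eqref{eq:old}, and that
\begin{equation}\label{eq:Q}
\lambda Q+\tau Q^2\lesssim\gamma\K.
\end{equation}

If $\rho=1$ we are done, so assume that $\beta a=\rho\mu$. We now use optimality in $\Theta$ alone:
\[
\ip{H(\Delta+\Lambda)-\Xi}{\Delta}\le\lambda\big(\nuc\Ts-\nuc\That\big).
\]
The cross term satisfies $|\ip{H\Lambda}\Delta|\le\R(\Lambda)\R^*(H\Delta)\le2\beta a\R(\Lambda)\le2\rho\lambda Q$. With $Z'=\sqrt{2r}\fro\Delta+\varepsilon_r+\rho Q$, inequality~\eqref{eq:d1} therefore gives
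\[
\fro{\X(\Delta)}^2+\tfrac34\lambda\nuc\Delta\le2\lambda Z'.
\]
Apply RSC to $\Delta$, using $\Phi(\Delta)\le\nuc\Delta\le\frac83Z'$ and $512\tau r\le\gamma$. This yields
\[
\gamma\fro\Delta^2\le2\lambda Z'+\tfrac{128}9\tau Z'^2\le2\lambda Z'+\tfrac\gamma9\fro\Delta^2+57\tau(\varepsilon_r^2+\rho^2Q^2).
\]
Solving this quadratic inequality and using~\eqref{eq:Q}, we obtain $\fro\Delta^2\lesssim\K_\Theta+\K_\tau+\rho\K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

The corrupted columns of $\That$ have squared Frobenius norm at most $a^2s$. However, their nuclear norm can be as large as $as$, and a direct comparison of penalties would cost $\lambda as$. The next lemma lets us set aside the singular directions responsible for this cost. It is proved in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $\That=\sum_j\hat\sigma_ju_jv_j^T$ be a singular value decomposition with $\hat\sigma_1\ge\hat\sigma_2\ge\dots>0$, and suppose that $\|\That\|_{2,\infty}\le a$. For every set $S$ of $s$ columns, there are sets $C\supseteq S$ and $I\subseteq\{j:j>r\}$ such that, with $E=\sum_{j\in I}\hat\sigma_ju_jv_j^T$:
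\begin{enumerate}
\item[(i)] $|C|\le2s$ and $\fro E^2\le2a^2s$;
\item[(ii)] $\|E_k\|_2^2\le a^2/2$ for all $k\notin C$;
\item[(iii)] $\sum_{k\notin C}v_{jk}^2\ge1/16$ for all $j>r$ with $j\notin I$.
\end{enumerate}
\end{lemma}

If $\rho\ge1/8$, the claim follows from~\eqref{eq:old}. Assume therefore that $\beta a=\rho\mu<\mu/8$. The eigenvalues of each $H_k$ lie in $[\gamma,\beta]$.

\paragraph{Optimality conditions:}
The vector $\Xi_k-H_k(\Delta_k+\Lambda_k)$ is a subgradient of $\mu\|\cdot\|_2$ at $\Ghat_k$. Since $\|\Xi_k-H_k\Delta_k\|_2\le\mu/4+2\beta a\le\mu/2$, pairing this vector with $\Lambda_k$ gives
\[
\tfrac\mu2\|\Lambda_k\|_2\ge\mu\big(\|\Ghat_k\|_2-\|\Gs_k\|_2\big)\ge\mu\big(\|\Lambda_k\|_2-2\|\Gs_k\|_2\big).
\]
Thus $\|\Lambda_k\|_2\le4\|\Gs_k\|_2$.

Optimality in $\Theta$ provides a subgradient $G$ of the nuclear norm at $\That$, and multipliers $t_k\ge0$ that vanish unless $\|\That_k\|_2=a$, such that $N=\Xi-\lambda G$ has columns
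\[
N_k=H_k(\Delta_k+\Lambda_k)+t_k\That_k.
\]
We have $\op N\le5\lambda/4$ and $G^Tu_j=v_j$ for all $j$.

Let $\Theta^\circ$ be obtained from $\Ts$ by setting to zero the columns with $t_k>8\beta$, and put $D=\That-\Theta^\circ$. On those columns $\|D_k\|_2=a$, and on the others $D_k=\Delta_k$. Hence $\|D_k\|_2\le2a$ for all $k$, and $\fro\Delta\le2\fro D$. Take $C$, $I$ and $E$ from Lemma~\ref{lem:split}. We bound
\[
\Sigma=\sum_{k\notin C}\ip{N_k}{D_k-E_k}=\ip{N_{C^c}}{D-E}
\]
from both sides, where $N_{C^c}$ is $N$ with the columns in $C$ set to zero.

\paragraph{Lower bound:}
The vector $E_k$ is an orthogonal projection of $\That_k$. Therefore $\ip{\That_k}{E_k}=\|E_k\|_2^2$, $\|\That_k-E_k\|_2\le a$ and $\|D_k-E_k\|_2\le2a$. We claim that for $k\notin C$,
\begin{equation}\label{eq:low}
\ip{N_k}{D_k-E_k}\ge\tfrac\gamma2\|D_k\|_2^2-9\beta\|E_k\|_2^2-8\beta a\|\Gs_k\|_2.
\end{equation}
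The last term accounts for $H_k\Lambda_k$. For the rest of $N_k$, there are two cases.

If $t_k\le8\beta$, then $D_k=\Delta_k$, and Cauchy--Schwarz for the form $H_k$ gives
\[
\ip{H_k\Delta_k}{\Delta_k-E_k}\ge\tfrac\gamma2\|\Delta_k\|_2^2-\tfrac\beta2\|E_k\|_2^2.
\]
Moreover $t_k\ip{\That_k}{\Delta_k}\ge0$, since $t_k>0$ forces $\|\That_k\|_2=a\ge\|\Ts_k\|_2$. Finally $t_k\ip{\That_k}{E_k}\le8\beta\|E_k\|_2^2$.

If $t_k>8\beta$, then $D_k=\That_k$ has norm $a$, and property (ii) gives
\[
\ip{H_k\Delta_k+t_k\That_k}{\That_k-E_k}\ge-2\beta a^2+t_ka^2/2\ge2\beta a^2\ge\tfrac\gamma2\|D_k\|_2^2.
\]
This proves~\eqref{eq:low}.

\paragraph{Upper bound:}
Write $D-E=B+\sum_{j>r,\,j\notin I}\hat\sigma_ju_jv_j^T$, where $B=\sum_{j\le r}\hat\sigma_ju_jv_j^T-\Theta^\circ$. Let $v_j'$ be $v_j$ with the coordinates in $C$ set to zero. For $j>r$ outside $I$, property (iii) gives $\|v_j'\|_2\ge1/4$, so
\[
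u_j^TN_{C^c}v_j=u_j^T\Xi v_j'-\lambda\|v_j'\|_2^2\le\tfrac\lambda4\|v_j'\|_2-\lambda\|v_j'\|_2^2\le0.
\]
Hence $\Sigma\le\frac54\lambda\nuc B$.

To bound $\nuc B$, note that $\sigma_j(\Theta^\circ)\le\sigma_j(\Ts)$ for all $j$. Weyl's inequality gives $\sigma_{j+r}(B)\le\sigma_j(\Theta^\circ)$, so $\sum_{j>2r}\sigma_j(B)\le\varepsilon_r$. Since $B=D-\sum_{j>r}\hat\sigma_ju_jv_j^T$, the triangle inequality for the Ky Fan norm gives
\[
\sum_{j\le2r}\sigma_j(B)\le\sqrt{2r}\fro D+\sum_{j=r+1}^{3r}\sigma_j(\That)\le2\sqrt{2r}\fro D+\varepsilon_r.
\]
The last step uses Mirsky's inequality $\sum_j(\sigma_j(\That)-\sigma_j(\Theta^\circ))^2\le\fro D^2$. Thus $\Sigma\le\frac52\lambda(\sqrt{2r}\fro D+\varepsilon_r)$.

\paragraph{Conclusion:}
By property (i), the columns in $C$ contribute at most $8a^2s$ to $\fro D^2$, and $\fro E^2\le2a^2s$. Summing~\eqref{eq:low} over $k\notin C$, we find that
\[
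\tfrac\gamma2\fro D^2\le\tfrac52\lambda\big(\sqrt{2r}\fro D+\varepsilon_r\big)+22\beta a^2s+8\beta a\sum_{k\notin S}\|\Gs_k\|_2.
\]
The claim follows, because $\beta a=\rho\mu$ and $\beta a^2/\gamma\le\beta^2a^2/\gamma^2=\rho^2\mu^2/\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:minmax}}

\paragraph{Control of the noise:}
For a set $A$ of blocks, let $p_A=8\sigma^2(2h(|A|)+t)$. We claim that with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:noise}
\ip W{P_A\X(B)}\le\tfrac\lambda4\Phi(B)+\sqrt{p_A}\,\fro{P_A\X(B)}\qquad\text{for all $A$ and $B$.}
\end{equation}
For fixed $A$, the right side is a norm in $B$. Let $\xi_A$ be the supremum of the left side over its unit ball. Since $P_AW=\E[W\mid P_AW]$, Jensen's inequality gives
\[
\E\xi_A\le\E\sup_{\Phi(B)\le4/\lambda}\ip{\X^*(W)}B\le\frac{4\E\op{\X^*(W)}}\lambda+\frac{4\E\R^*(\X^*(W))}\mu\le\frac12.
\]
The variable $\xi_A$ is $p_A^{-1/2}$-Lipschitz in $W$, so $\mathbb P[\xi_A>1]\le e^{-p_A/(8\sigma^2)}$. Since $\binom mk\le e^{h(k)}$ and $h(k)\ge k$, these probabilities sum to at most $e^{-t}\sum_{k\ge0}e^{-k}\le2e^{-t}$. From now on we assume~\eqref{eq:noise}.

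\paragraph{Comparison with the truth:}
Write $\M=\M_S$. Then $x^\star=(\Ts,\Gs_{S^c},S)$ is a candidate. For any candidate $x=(\Theta,\Gamma,C)$, set $A=C\cup S$, $\Delta=\Theta-\Ts$, $\Lambda=\Gamma-\Gs_{S^c}$, and
\[
u=\fro{P_A\X(\Delta+\Lambda)},\qquad Q=\nuc\Delta+\tfrac\mu\lambda\R(\Lambda),\qquad J(x)=\tfrac14u^2+\tfrac34\lambda Q+\tfrac\gamma2\fro{\Delta_A}^2.
\]
Because $P_A\X(\Gs_S)=0$, the quadratic terms of $T(x,x^\star)$ equal
\[
\tfrac12u^2-\ip W{P_A\X(\Delta+\Lambda)}\ge\tfrac14u^2-\tfrac\lambda4Q-p_A.
\]
By~\eqref{eq:d1} and the triangle inequality, the two norm penalties contribute at least $\lambda Q-2\lambda\sqrt{2r}\fro\Delta-2\lambda\varepsilon$.

Next, Lemma~\ref{lem:blocks} gives $\fro{\Theta_A}^2\le\fro{\Theta_C}^2+a^2\Psi^2(S)$ and $\fro{\Ts_A}^2\le\fro{\Ts_S}^2+a^2\Psi^2(C)$. The function $h$ is increasing and concave on $[0,m]$, so $h(|A|)\le h(|C|)+h(|S|)$. Consequently $p_A+\frac\gamma2\fro{\Delta_A}^2\le q(x)+q(x^\star)+8\sigma^2t$. Combining these bounds,
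\begin{equation}\label{eq:T}
T(x,x^\star)\ge J(x)-2\lambda\sqrt{2r}\fro\Delta-\big(2\lambda\varepsilon+2q(x^\star)+8\sigma^2t\big).
\end{equation}

\paragraph{Curvature after projection:}
By the definition of $P_A$, we have $P_A\X(\Delta+\Lambda)=\X(B)$ for some $B$ with $B_{A^c}=(\Delta+\Lambda)_{A^c}$. The decomposition $B=\Delta+(B_A-\Delta_A+\Lambda_{A^c})$ gives
\[
\Phi(B)\le Q+\tfrac\mu\lambda\Psi(A)\big(\fro{B_A}+\fro{\Delta_A}\big).
\]
By Lemma~\ref{lem:blocks}, $128\tau\mu^2\Psi^2(A)\le\gamma\lambda^2$. Hence $2\tau\Phi^2(B)\le4\tau Q^2+\frac\gamma{16}(\fro{B_A}^2+\fro{\Delta_A}^2)$, and RSC yields
\[
\gamma\fro{B_{A^c}}^2\le u^2+4\tau Q^2+\tfrac\gamma{16}\fro{\Delta_A}^2.
\]
Since $\R^*(\Delta_{A^c})\le2a$, we also have $\gamma\fro{\Delta_{A^c}}^2\le\gamma\fro{B_{A^c}}^2+4\gamma a\R(\Lambda)\le\gamma\fro{B_{A^c}}^2+\lambda Q$. Therefore
\begin{equation}\label{eq:curv}
\gamma\fro\Delta^2\le4J(x)+4\tau Q^2\le4J(x)+8\tau J(x)^2/\lambda^2.
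\end{equation}

\paragraph{Conclusion:}
By~\eqref{eq:curv} and $512\tau r\le\gamma$,
\[
2\lambda\sqrt{2r}\fro\Delta\le\sqrt{32\lambda^2rJ(x)/\gamma}+J(x)/\sqrt8\le J(x)/2+64\lambda^2r/\gamma.
\]
Thus~\eqref{eq:T} gives $T(x,x^\star)\ge J(x)/2-R$ for every candidate $x$, where
\[
R=64\lambda^2r/\gamma+2\lambda\varepsilon+2q(x^\star)+8\sigma^2t\lesssim\gamma\widetilde\K.
\]
Since $T$ is antisymmetric and $J\ge0$, it follows that $\sup_xT(x^\star,x)\le R$. The minimizer $\widetilde x$ in~\eqref{eq:minmax} then satisfies $T(\widetilde x,x^\star)\le R$, so $J(\widetilde x)\le4R$. Substituting into~\eqref{eq:curv} completes the proof. \qed

\subsection{Proof of Corollaries~\ref{cor:few} and~\ref{cor:col}}

For Corollary~\ref{cor:few}, the first bound in~\eqref{eq:gauss} with $\ell_0=\sigma\sqrt{\bar\gamma}$ shows that $\lambda$ is admissible. RSC applied to a rank-one matrix gives $\bar\gamma\ge\gamma-2\tau\ge\gamma/2$. With $t=d$, we thus have $\widetilde\K\lesssim\lambda^2r/\gamma^2+a^2\Psi^2(\M)$. Since $a\le\mu/(4\gamma)$, condition~\eqref{eq:tol} gives $\tau\gamma\widetilde\K/\lambda^2\lesssim1$.

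For Corollary~\ref{cor:col}(a), take a best rank-$r$ approximation of $\Ts$, whose columns are projections of those of $\Ts$. Rescale each of its columns longer than $a$ to length $a$, and call the result $\bar\Theta$; it has rank at most $r$. Let $\bar W$ be $W$ with its singular values truncated at $\lambda/4$, and put $\bar Y=\bar\Theta+\Gs_S+\bar W$. Both $\fro{Y-\bar Y}^2$ and $\fro{\Ts-\bar\Theta}^2$ are at most a constant times the total of the four sums in the claim.

Apply~\eqref{eq:prog} to $\bar Y$, with the identity operator and $\mu$ so large that~\eqref{eq:reg} holds and $\mu\ge\|\bar Y\|_{2,\infty}+a$. The optimal $\Gamma$ is then zero for every feasible $\Theta$, so the solution is $\That(\bar Y)$. Theorem~\ref{thm:main}(b) gives $\fro{\That(\bar Y)-\bar\Theta}^2\lesssim\lambda^2r+a^2s$. Finally, \eqref{eq:prox} is a proximal map, so $\fro{\That(Y)-\That(\bar Y)}\le\fro{Y-\bar Y}$.

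For part (b), the noise $Y'-\Ts-\Gs$ satisfies~\eqref{eq:gauss} with $\ell_0=\sigma/\sqrt\gamma$. In part (a), the last sum therefore has expectation at most $d\sigma^2/\gamma$, and the other three sums vanish. \qed

\subsection{Proof of Proposition~\ref{prop:sine}}

Let $f(x)=\sin(\omega x)/\omega$, applied elementwise. The Gaussian characteristic function gives $\E\widetilde Y=f(\Ts+\Gs)$. Hence $\widetilde Y=f(\Ts)+B+N$, where $|B_{jk}|\le\min\{|\Gs_{jk}|,2/\omega\}$ and $N=\widetilde Y-\E\widetilde Y$. The matrix $N$ satisfies~\eqref{eq:gauss} with $\ell_0=\sigma e^{\omega^2\sigma^2/2}$. Thus $z=(\op N-\lambda)_+$ has $d\,\E z^2\le\lambda^2$.

Let $\Delta=\That_\omega-\Ts$. On $[-a,a]$ we have $f'\ge\cos1>1/2$. First-order optimality and~\eqref{eq:d1} give
\begin{align*}
\tfrac12\fro\Delta^2\le\ip{f(\That_\omega)-f(\Ts)}\Delta
&\le\ip{B+N}\Delta+\lambda\big(\nuc\Ts-\nuc{\That_\omega}\big)\\
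&\le2a\|B\|_1+\big(z\sqrt d+2\lambda\sqrt{2r}\big)\fro\Delta+2\lambda\varepsilon_r.
\end{align*}
Solve for $\fro\Delta^2$ and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

By rescaling, we may assume that $\sigma=1$. Put $x=as/(rd)$ and $L=\log(e+x)$.

\subsubsection{Upper bounds}

The constraints in~\eqref{eq:sine} and~\eqref{eq:prox} limit the squared errors to $4a^2d_1d_2$ and $4a^2d_2$. The other bound in~\eqref{eq:col} is Corollary~\ref{cor:col}(b). For~\eqref{eq:sp}, apply Proposition~\ref{prop:sine} with $\omega=\min\{1/a,\sqrt{L/2}\}$. The risk is at most of order
\[
rd\sqrt{e+x}+a^2s+as/\sqrt L.
\]
Since $1\le L\le e+x$, we have $rd\sqrt{e+x}\le rd(e+x)/\sqrt L\le e\,rd+as/\sqrt L$, as required.

\subsubsection{Lower bounds for elementwise sparsity}

After transposing if necessary, assume that $d_1\le d_2$. Let $\phi$ be the standard normal density and $\mathbb D$ the Kullback--Leibler divergence. We use two lemmas, proved in Appendices~\ref{app:cube} and~\ref{app:mom}. The first is a form of Assouad's method.

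\begin{lemma}\label{lem:cube}
Let $n$ be an integer with $1\le n\le d_1/r$, and let $0<b\le a$ and $\eta\ge0$. Suppose that the probability measures $\pi_0,\pi_1$ satisfy
\[
\pi_0(\{0\})\ge1-\eta,\quad\pi_1(\{b\})\ge1-\eta,\quad\eta\,nrd_2\le s/8,\quad n\,\mathbb D(\pi_1*\phi\,\|\,\pi_0*\phi)\le1/2.
\]
Then $\Risk(\Fsp(r,s,a))\ge nrd_2b^2/32$.
\end{lemma}

\begin{lemma}\label{lem:mom}
For $0<b\le1/8$ and any integer $\ell\ge1$, set $\eta=4b\sqrt\ell$. There are probability measures with $\pi_0(\{0\})\ge1-\eta$, $\pi_1(\{b\})\ge1-\eta$ and $\mathbb D(\pi_1*\phi\,\|\,\pi_0*\phi)\le48b^2e^{-\ell}$.
\end{lemma}

It suffices to bound the risk from below by each of the three terms in~\eqref{eq:sp}, truncated at $a^2d_1d_2$.

\paragraph{Estimation error:}
Apply Lemma~\ref{lem:cube} with $n=\lfloor d_1/r\rfloor$, $b=\min\{a,n^{-1/2}\}$, $\eta=0$, and point masses at $0$ and $b$. This gives $\Risk\gtrsim\min\{a^2d_1d_2,rd\}$.

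\paragraph{Radius of non-identifiability:}
As in~\cite{ANW}, let $B$ equal $a$ on a rectangle with between $s/2$ and $s$ entries, and zero elsewhere. The pairs $(B,-B)$ and $(0,0)$ generate the same data, so $\Risk\ge a^2s/8$.

\paragraph{Interaction term:}
If $a>1/8$, then $as/\sqrt L\le8a^2s$, which is already covered. Otherwise set
\[
\ell=\lceil L\rceil\le2L,\qquad n_*=\frac{s}{200\,a\sqrt\ell\,rd_2}.
\]
If $n_*<1$, then $as/\sqrt L\le200\sqrt2\,a^2rd_2\le5rd$, which is also covered.

If $n_*\ge1$, take $b=a$, $n=\lfloor\min\{n_*,d_1/r\}\rfloor$, and the measures of Lemma~\ref{lem:mom}. Then $\eta nrd_2\le s/50$. Since $d\le2d_2$,
\[
n\cdot48a^2e^{-\ell}\le\frac{48\,as}{200\,rd_2(e+x)}\le\frac{96x}{200(e+x)}\le\frac12.
\]
Lemma~\ref{lem:cube} now gives $\Risk\ge nrd_2a^2/32\gtrsim\min\{as/\sqrt L,a^2d_1d_2\}$.

\subsubsection{Lower bounds for columnwise sparsity}

The family $\Fcol(r,s,a)$ contains $\Fsp(r,0,a/\sqrt{d_1})$, which gives $\Risk\gtrsim\min\{a^2d_2,rd\}$. Let $B$ have $s$ identical columns of norm $a$ and vanish elsewhere. The pairs $(B,-B)$ and $(0,0)$ then give $\Risk\ge a^2s/4$. \qed

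\section{Discussion}\label{sec:disc}

We have shown that the low-rank component of a noisy decomposition can be estimated much more accurately than the joint error bound indicates. The standard convex program already achieves part of the gain for every decomposable regularizer, and all of it for directly observed matrices with corrupted columns. For corrupted entries, a second convex program attains the optimal rate.

Three questions remain open. First, we do not know for which operators and regularizers the bound of Theorem~\ref{thm:minmax} is attainable in polynomial time; Corollary~\ref{cor:col} settles the case of columns with $\tau=0$. Second, we have not shown that the selection term $\sigma^2s\log(em/s)/\gamma$ is necessary under RSC alone. Third, the optimal frequency in~\eqref{eq:sine} depends on $s/r$, and without this knowledge our bound loses up to the square root of a logarithm.

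\appendix

\section{Proof of Lemma~\ref{lem:blocks}}

Let $P$ and $P'$ be the orthogonal projections on two decomposable subspaces. That they commute is a classical fact about $L$-projections~\cite{Cun}, whose proof we recall. Split $P'U$ first by $P$ and then by $P'$. Since $(I-P')(I-P)P'=-(I-P')PP'$,
\[
\R(P'U)=\R(P'PP'U)+\R(P'(I-P)P'U)+2\R((I-P')PP'U).
\]
The first two terms on the right sum to at least $\R(P'U)$. Hence $PP'=P'PP'$, and taking adjoints gives $PP'=P'P$. Furthermore,
\[
\R(U)=\R(PP'U)+\R((I-P)P'U)+\R((I-P')U)\ge\R(PP'U)+\R(U-PP'U),
\]
so the range of $PP'$ is decomposable. The decomposable subspaces thus form a Boolean algebra, which is finite because commuting projections are simultaneously diagonalizable. Its atoms are the blocks.

The first inequality follows from $\ip{U_C}V=\ip U{V_C}\le\R^*(U)\R(V)$. The second follows from $\fro{U_C}^2\le\R(U_C)\R^*(U_C)$. For the third, if $U\in\M_{C\cup C'}$ then $\R(U)\le\Psi(C)\fro{U_C}+\Psi(C')\fro{U_{C'\setminus C}}$, and we apply Cauchy--Schwarz. \qed

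\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

For any $I$, orthonormality of the $u_j$ gives $\|E_k\|_2^2=\sum_{j\in I}\hat\sigma_j^2v_{jk}^2\le a^2$. Among the finitely many pairs with $C\supseteq S$ and $I\subseteq\{j:j>r\}$, choose one that maximizes
\[
\psi(I,C)=\sum_{k\in C}\|E_k\|_2^2-\frac{15}{16}\fro E^2-\frac{a^2}2(|C|-s).
\]
Since $\psi(\emptyset,S)=0$, the maximizer satisfies
\[
0\le\psi(I,C)\le\frac{a^2}{16}|C|-\frac{a^2}2(|C|-s).
\]
Hence $|C|\le8s/7$. The inequality $\psi(I,C)\ge0$ also gives $\fro E^2\le\frac{16}{15}a^2|C|\le2a^2s$, which proves (i).

Adding a column $k$ to $C$ changes $\psi$ by $\|E_k\|_2^2-a^2/2$. Adding an index $j>r$ to $I$ changes it by $\hat\sigma_j^2(\sum_{k\in C}v_{jk}^2-15/16)$. Neither change can be positive, which proves (ii) and (iii). \qed

\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Draw an $r\times d_2$ array of independent uniform bits. Form $\Ts$ by multiplying the array by $b$, repeating each row $n$ times, and padding with zero rows. Each bit then controls a cell of $n$ entries. In a cell with bit $i$, draw the entries of $\Ts+\Gs$ independently from $\pi_i$, and set $\Gs=0$ on the padding. The expected number of non-zero entries of $\Gs$ is at most $s/8$. By Markov's inequality, the event $\mathcal G=\{(\Ts,\Gs)\in\Fsp(r,s,a)\}$ has probability at least $7/8$.

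Given an estimator $\check\Theta$, decode each bit by the nearer of the two constant vectors on its cell. Let $y\in[0,1]$ be the fraction of wrong bits, so that $\fro{\check\Theta-\Ts}^2\ge y\,nrd_2b^2/4$. The cells are independent. By Pinsker's inequality, the two laws of the data in a cell are at total variation distance at most $1/2$. Hence each bit is wrong with probability at least $1/4$, and $\E[y\mathbf 1_{\mathcal G}]\ge1/4-1/8$. The maximum risk is therefore at least $\E[\fro{\check\Theta-\Ts}^2\mathbf 1_{\mathcal G}]\ge nrd_2b^2/32$. \qed

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

Let $M=\sqrt\ell/4$, so that $b\le M/2$ and $\eta=b\ell/M$. For a polynomial $p$ of degree at most $\ell$, Bernstein's inequality states that
\[
|p'(y)|\le\frac{\ell}{\sqrt{M^2-y^2}}\sup_{[-M,M]}|p|\qquad\text{for }|y|<M.
\]
Thus $|p(b)-p(0)|\le2\eta\sup_{[-M,M]}|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\vartheta$ on $[-M,M]$, of total variation at most $2\eta$, such that $\int p\,d\vartheta=p(b)-p(0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts have a common mass $\eta'\le\eta$. Define
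\[
\pi_0=\frac{\delta_0+\vartheta^+}{1+\eta'},\qquad\pi_1=\frac{\delta_b+\vartheta^-}{1+\eta'},
\]
where $\delta_y$ is the point mass at $y$. These measures have the required atoms.

The differences $m_j$ of their $j$th moments vanish for $j\le\ell$. For $j>\ell$, the bound $b^j\le\eta M^j$ gives $|m_j|\le3\eta M^j/(1+\eta')$. We bound $\mathbb D$ by the $\chi^2$-divergence, using $\pi_0*\phi\ge\phi/(1+\eta')$ and the identity $\int\phi(z-y)\phi(z-y')/\phi(z)\,dz=e^{yy'}$. This gives
\[
\mathbb D(\pi_1*\phi\,\|\,\pi_0*\phi)\le(1+\eta')\sum_{j>\ell}\frac{m_j^2}{j!}\le9\eta^2\sum_{j>\ell}\Big(\frac{eM^2}{j}\Big)^j\le9\eta^2\sum_{j>\ell}4^{-j}=48b^2\ell\,4^{-\ell}.
\]
Finally $\ell4^{-\ell}\le e^{-\ell}$, because $\log\ell\le\ell/e\le\ell(\log4-1)$. \qed

\end{document}
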